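# A SQUARE-ROOT LAW FOR DATA REUSE: WORST-CASE MEAN-SQUARE PERFORMANCE OF THE HYPERSLAB-BASED ADAPTIVE PROJECTED SUBGRADIENT METHOD IN GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how much the hyperslab-based adaptive projected subgradient method gains from reusing data when no statistical model is imposed on the regressors. The noise is white Gaussian with variance $\sigma^2$ and independent of the regressors, the step-size $\mu$ is constant, and the regularized regressor norms are bounded away from zero. For $M\ge2$ taps, $q$ equally weighted hyperslabs and $\mu\le1$, the worst-case normalized steady-state excess mean-square error is $\sigma^2\min\{\mu,M\sqrt{\mu/q}\}$, up to factors that depend only on the ratio of the hyperslab width to $\sigma$. For all $\mu<2$, the weights fluctuate no more than those of the unit-norm NLMS filter in steady state, and they are asymptotically unbiased under weak excitation. For small step-sizes, equal weights and finite input power, the learning curve and the steady-state error are obtained with explicit remainders.

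***Index Terms*—** Adaptive filters, data reuse, energy conservation, mean-square performance, worst-case analysis

## 1. INTRODUCTION

The hyperslab-based adaptive projected subgradient method (H-APSM) [1–3] updates a filter by averaging its projections onto the hyperslabs defined by the last $q$ measurements. For $q=1$ it contains the normalized least-mean-squares (NLMS) algorithm and its set-membership version [4]. Its deterministic theory needs no model for the regressors, but it requires the hyperslabs to share a point, and the stochastic analysis in [5] requires bounded noise. Gaussian noise falls outside both.

Wee, Yamagishi and Yamada [6] approached this case through energy conservation [7–10], aiming at results that do not restrict the regressor distribution. Under simplifying assumptions they concluded that the method is biased, and they derived a formula in which the excess mean-square error (EMSE) falls like $1/q$. One of those assumptions discards the correlation between the weights and the reused noise, which is known to matter for affine projection algorithms [11]. The available rigorous tools do not fill the gap. Small step-size theory [12, 13] relies on ergodicity or mixing, with errors that depend on the input law. Deterministic energy bounds [14, 15] hold for every input, but they do not give an error that vanishes with $\mu$ or $1/q$.

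We treat arbitrary regressor sequences, with independent white Gaussian noise, a constant step-size, and regularized regressor norms bounded away from zero. The main result, Theorem 3, states that for equal weights, $\mu\le1$, $M\ge2$ and a fixed relative hyperslab width, the worst-case normalized EMSE is of exact order

$$\sigma^2\min\{\mu,\ M\sqrt{\mu/q}\}.$$

Thus a long enough window lowers the error for every input. However, the guaranteed gain starts only at $q$ of order $M^2/\mu$, and it grows like $\sqrt q$.

For any weights and $\mu<2$, Theorem 1 proves asymptotic unbiasedness under weak excitation, and Theorem 2 bounds the noise amplification by that of NLMS. For small $\mu$ and equal weights, Theorem 4 describes the transient behavior, which [6] left open, and Theorem 5 gives the leading term of the steady-state EMSE for stationary ergodic inputs of finite power. Theorems 1 and 5 correct the two conclusions of [6] quoted above.

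## 2. PRELIMINARIES

### 2.1. Notation

The Euclidean and spectral norms are written $\|\cdot\|$, and $\|x\|_Q^2:=x^{\mathsf T}Qx$ for symmetric $Q$. For a random variable, $\|X\|_r:=(\mathbb E|X|^r)^{1/r}$. Intervals of indices contain integers only. The positive constants $c$ and $C$, and those implied by $O(\cdot)$, depend only on the ratio $\rho/\sigma$ introduced below.

### 2.2. Data Model

The measurements are

$$d(i)=u_i^{\mathsf T}h^\circ+v_i,\qquad i\ge1,\tag{1}$$

where $h^\circ\in\mathbb R^M$ is unknown and the $v_i$ are independent $\mathcal N(0,\sigma^2)$ variables. The regressors $u_i$ form an arbitrary deterministic sequence. Random regressors that are independent of the whole noise sequence are covered by conditioning on them.

### 2.3. The Algorithm

Fix a half-width $\rho\ge0$, a regularization $\varepsilon\ge0$, a step-size $\mu\in(0,2)$, and positive weights $\omega_0,\dots,\omega_{q-1}$ with sum one. Set $\omega_k=0$ for all other $k$. From a deterministic $h_0$, the H-APSM [6, eq. (6)] computes

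$$h_i=h_{i-1}+\mu\sum_{j\ge1}\omega_{i-j}\,\nu_j\,g\big(d(j)-u_j^{\mathsf T}h_{i-1}\big)\,u_j,\tag{2}$$

where $\nu_j:=(\|u_j\|^2+\varepsilon)^{-1}$ and $g(e):=\operatorname{sgn}(e)\max\{|e|-\rho,0\}$.

We assume throughout that $\nu_j\le1$. This is a choice of units whenever $\|u_j\|^2+\varepsilon$ is bounded away from zero, in particular whenever $\varepsilon>0$. The *unit-norm case* means $\varepsilon=0$ and $\|u_j\|=1$.

Put $x_i:=h^\circ-h_i$ and $s_j:=\sqrt{\nu_j}\,u_j$, so that $\|s_j\|\le1$. Then

$$x_i=x_{i-1}-\mu\sum_j\omega_{i-j}\sqrt{\nu_j}\,g(e_{ij})\,s_j,\qquad e_{ij}:=u_j^{\mathsf T}x_{i-1}+v_j.\tag{3}$$

With the a priori error $e_a(i):=u_i^{\mathsf T}x_{i-1}$, the normalized steady-state EMSE is

$$\zeta:=\limsup_{n\to\infty}\frac1n\sum_{i\le n}\nu_i\,\mathbb E e_a^2(i).$$

In the unit-norm case this is the time-averaged mean-square error minus $\sigma^2$. We also use

$$\Gamma:=\frac{\mu}{2-\mu},\quad p:=\mathbb P(|v_1|>\rho),\quad\gamma:=\mathbb E g^2(v_1),\quad\bar g(a):=\mathbb E g(a+v_1).$$

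Among intervals of a given length, the centered one has the largest Gaussian probability. Hence

$$p\le\bar g'(a)=\mathbb P(|a+v_1|>\rho)\le1,\qquad|\bar g''|\le1/\sigma.\tag{4}$$

### 2.4. Known Inequalities

Let $X$ be a Lipschitz function of a standard Gaussian vector, with partial derivatives $\partial_jX$.

**(F1)** If $X$ is $b$-Lipschitz, then $\mathbb P(|X-\operatorname{med}X|>t)\le e^{-t^2/(2b^2)}$ [16]. Consequently $\|X-\mathbb EX\|_4\le Cb$.

**(F2)** We have $\operatorname{Var}X\le\int_0^1\sum_j\|\partial_jX\|_{1+t}^2\,dt$. Indeed, let $U_a$ multiply Hermite polynomials of degree $k$ by $a^k$. Then $\operatorname{Var}X=\int_0^1\sum_j\|U_{\sqrt t}\,\partial_jX\|_2^2\,dt$, and Nelson's theorem [17] gives $\|U_{\sqrt t}f\|_2\le\|f\|_{1+t}$. This way of bounding variances is due to Talagrand [18]; see also [19].

**(F3)** Let $\varsigma_j$ be independent uniform signs, and suppose $|\psi_j(x)-\psi_j(x')|\le|\varphi_j(x)-\varphi_j(x')|$ for all $x,x'$. Then, for any function $\psi_0$,

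$$\mathbb E\sup_x\Big[\psi_0+\sum_{j\ge1}\varsigma_j\psi_j\Big]\le\mathbb E\sup_x\Big[\psi_0+\sum_{j\ge1}\varsigma_j\varphi_j\Big],$$

where the sums are finite. This is the contraction principle in the form of [20].

## 3. PERFORMANCE ANALYSIS

Each theorem below is stated after its proof. Dividing $x_i$, $v_i$ and $\rho$ by $\sigma$, we take $\sigma=1$ in the proofs.

We apply the energy argument to the difference of two runs, a viewpoint familiar from algorithmic stability [21]. Consider any recursion

$$\delta_i=\delta_{i-1}-\mu\sum_j\omega_{i-j}\kappa_{ij}w_{ij}s_j,\qquad w_{ij}=s_j^{\mathsf T}\delta_{i-1}+f_{ij},\tag{5}$$

with $0\le\kappa_{ij}\le1$. By convexity, $\|\delta_i-\delta_{i-1}\|^2\le\mu^2\sum_j\omega_{i-j}\kappa_{ij}w_{ij}^2$. Expanding $\|\delta_i\|^2$ and then maximizing over $w_{ij}$ gives

$$\|\delta_i\|^2-\|\delta_{i-1}\|^2\le\mu\sum_j\omega_{i-j}\kappa_{ij}\big(2f_{ij}w_{ij}-(2-\mu)w_{ij}^2\big)\le\Gamma\sum_j\omega_{i-j}\kappa_{ij}f_{ij}^2.\tag{6}$$

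The difference of two runs of (3), with noises $v$ and $v'$, has the form (5). Here $\kappa_{ij}$ is a secant slope of $g$ and $f_{ij}=\sqrt{\nu_j}(v_j-v_j')$. Each sample receives total weight at most one, however often it is reused. So, for equal initial conditions,

$$\|x_n-x_n'\|^2\le\Gamma\sum_{j\le n}(v_j-v_j')^2.\tag{7}$$

The homogeneous part of (5) is nonexpansive. If the two runs differ in the single sample $v_j$, the triangle inequality therefore gives

$$\|x_n-x_n'\|\le\mu|v_j-v_j'|\sum_{i\le n}\omega_{i-j}\le\mu|v_j-v_j'|.\tag{8}$$

### 3.1. Mean Stability

Let $x_i^0$ denote the run started at $x_0=0$. Since $g$ is odd, $x_i^0$ is an odd function of the noise, and $\mathbb Ex_i^0=0$.

For $\delta_i=x_i-x_i^0$, relation (6) with $f_{ij}=0$ shows that $\|\delta_i\|$ is nonincreasing and that

$$\mu(2-\mu)\sum_{i,j}\omega_{i-j}\kappa_{ij}(s_j^{\mathsf T}\delta_{i-1})^2\le\|x_0\|^2.\tag{9}$$

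The slope at the first use of a sample is

$$\kappa_{ii}=\int_0^1\mathbf 1\big\{|u_i^{\mathsf T}(x_{i-1}^0+t\delta_{i-1})+v_i|>\rho\big\}\,dt.$$

By (4), its conditional mean given $v_1,\dots,v_{i-1}$ is at least $p$. Thus

$$\sum_{i\ge1}\mathbb E(s_i^{\mathsf T}\delta_{i-1})^2\le\frac{\|x_0\|^2}{p\,\omega_0\,\mu(2-\mu)}.\tag{10}$$

In particular, $\zeta$ does not depend on $h_0$.

Suppose now that, for some $T$ and $\alpha>0$,

$$\sum_{j=i+1}^{i+T}s_js_j^{\mathsf T}\succeq\alpha I\quad\text{for infinitely many }i.\tag{11}$$

By (9), $\mathbb E\|\delta_i-\delta_{i-1}\|^2\to0$. Together with (10), this gives, along the indices in (11),

$$\alpha\,\mathbb E\|\delta_i\|^2\le2\sum_{j=i+1}^{i+T}\Big(\mathbb E(s_j^{\mathsf T}\delta_{j-1})^2+\mathbb E\|\delta_{j-1}-\delta_i\|^2\Big)\to0.$$

Monotonicity extends the limit to all $i$. We have proved the following.

**Theorem 1** *(Mean stability) Consider (1) and (2) with $\nu_j\le1$, any weights, any $\rho\ge0$ and $0<\mu<2$. For every regressor sequence, the effect of the initial condition satisfies (10). If (11) holds, then $\mathbb Eh_i\to h^\circ$.*

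**Remark 1** Condition (11) holds almost surely for stationary ergodic regressors with a positive-definite covariance matrix. In Gaussian noise, the bias asserted in [6, Theorem 1] is therefore zero for such regressors.

### 3.2. Noise Amplification

By (7), the Jacobian $\nabla x_n$ with respect to the noise has norm at most $\sqrt\Gamma$. A standard martingale argument turns this into a comparison of distributions. Write the noise vector as the value at time one of a Brownian motion $\mathsf B$. The Clark–Ocone formula [22] reads

$$x_n-\mathbb Ex_n=\int_0^1Z_t\,d\mathsf B_t,\qquad Z_t=\mathbb E[\nabla x_n\mid\mathsf B_a,\ a\le t],$$

and $Z_tZ_t^{\mathsf T}\preceq\Gamma I$. Add $\int_0^1(\Gamma I-Z_tZ_t^{\mathsf T})^{1/2}d\mathsf B_t'$, where $\mathsf B'$ is an independent Brownian motion. By Lévy's characterization, the sum has law $\mathcal N(0,\Gamma I)$. The added term has mean zero given $\mathsf B$, so Jensen's inequality yields (13) below. In particular,

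$$\mathbb E(z^{\mathsf T}x_n^0)^2\le\Gamma\|z\|^2.\tag{12}$$

Wide hyperslabs improve on (12). Suppose $\rho>0$ and $\|u_j\|\le r$, and consider the run $x^0$. Let $D_{ij}:=\mathbf 1\{|e_{ij}|>\rho\}$. The residual $e_{ij}$ is odd in the noise and $(1+r\sqrt\Gamma)$-Lipschitz, so (F1) gives

$$\mathbb P(D_{ij}=1)\le\pi_0:=\exp\Big(-\frac{\rho^2}{2(1+r\sqrt\Gamma)^2}\Big).$$

The gradient of a Lipschitz function vanishes almost everywhere on each level set. Hence $\nabla g(e_{ij})=D_{ij}\nabla e_{ij}$ almost surely. For a unit vector $z$ and $X=z^{\mathsf T}x_n^0$, the chain rule gives

$$\partial_jX=-\mu\sqrt{\nu_j}\sum_{i\le n}\omega_{i-j}c_{ij},\qquad c_{ij}:=D_{ij}\,s_j^{\mathsf T}z_i,$$

where $z_n=z$ and $z_{i-1}=z_i-\mu\sum_j\omega_{i-j}c_{ij}s_j$. Applying (6) backward in time gives $\mu(2-\mu)\sum_{i,j}\omega_{i-j}c_{ij}^2\le1$.

Since $c_{ij}=0$ unless $D_{ij}=1$, Hölder's inequality gives

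$$\|c_{ij}\|_{1+t}^2\le\pi_0^{(1-t)/(1+t)}\,\mathbb Ec_{ij}^2\le\pi_0^{(1-t)/2}\,\mathbb Ec_{ij}^2,\qquad0\le t\le1.$$

By (F2) and the convexity of a squared norm,

$$\operatorname{Var}X\le\mu^2\sum_{i,j}\omega_{i-j}\mathbb Ec_{ij}^2\int_0^1\pi_0^{(1-t)/2}dt\le\frac{2\Gamma}{\log(1/\pi_0)}.$$

Relation (10) transfers this bound and (12) to the steady state reached from any initial condition.

**Theorem 2** *(Noise amplification) Consider (1) and (2) with $\nu_j\le1$, any weights, any $\rho\ge0$ and $0<\mu<2$. For every regressor sequence, every $n$ and every convex $\psi:\mathbb R^M\to\mathbb R$,*

$$\mathbb E\psi(h_n-\mathbb Eh_n)\le\mathbb E\psi(w),\qquad w\sim\mathcal N(0,\Gamma\sigma^2I).\tag{13}$$

*Moreover, $\zeta\le\Gamma\sigma^2$. If also $\rho>0$ and $\|u_j\|\le r$ for all $j$, then*

$$\limsup_{i\to\infty}\nu_i\,\mathbb Ee_a^2(i)\le\Gamma\sigma^2\min\Big\{1,\ \frac{4(1+r\sqrt\Gamma)^2\sigma^2}{\rho^2}\Big\}.\tag{14}$$

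**Remark 2** For unit-norm NLMS ($q=1$, $\rho=0$), every update preserves the error law $\mathcal N(0,\Gamma\sigma^2I)$, and under (11) this law is the steady state. So (13) is sharp over the family: no choice of window, weights or width fluctuates more than NLMS.

### 3.3. Worst-Case Mean-Square Performance

From here on, $\omega_k=1/q$ for $0\le k<q$, and $J_i:=\{j\ge1:i-q<j\le i\}$. In this subsection $\mu\le1$, and by (10) we may take $x_0=0$.

*The loss of a window.* For a finite index set $J$, define

$$F_J(x):=\frac1q\sum_{j\in J}\nu_j\,\ell(u_j^{\mathsf T}x,v_j),\qquad\ell(a,v):=\frac{g^2(a+v)-g^2(v)}2.$$

Let $O_J:=-\min_xF_J(x)\ge0$. The minimum exists because $F_J$ is coercive on the span of its regressors. Write $F_i$ and $O_i$ when $J=J_i$. By (4),

$$pa^2/2\le\mathbb E\ell(a,v_1)\le a^2/2.\tag{15}$$

We bound $O_J$ by the offset symmetrization of [23]. Let $v'$ be an independent copy of the noise. By (15), Jensen's inequality and symmetry,

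$$q\,\mathbb EO_J\le\mathbb E\sup_x\sum_{j\in J}\Big[\varsigma_j\nu_j\big(\ell(u_j^{\mathsf T}x,v_j')-\ell(u_j^{\mathsf T}x,v_j)\big)-\frac p2(s_j^{\mathsf T}x)^2\Big].$$

The map $a\mapsto\ell(a,v_j')-\ell(a,v_j)$ is $|v_j-v_j'|$-Lipschitz. By (F3), the first term in the bracket may be replaced by $w_js_j^{\mathsf T}x$, where $w_j=\varsigma_j\sqrt{\nu_j}|v_j-v_j'|$. The supremum then equals $\|\Pi w\|^2/(2p)$, with $\Pi$ a deterministic orthogonal projection of rank at most $M$. The $w_j$ are centered and uncorrelated, with variance at most two. Therefore

$$\mathbb EO_J\le\eta:=\frac M{pq}.\tag{16}$$

Next, put $H_J(x):=q^{-1}\sum_{j\in J}\nu_j\big(g(u_j^{\mathsf T}x+v_j)-g(v_j)\big)^2$. The function $g^2/2$ is convex, and its derivative $g$ is 1-Lipschitz. Hence

$$\tfrac12g^2(a)\ge\tfrac12g^2(b)+g(b)(a-b)+\tfrac12\big(g(a)-g(b)\big)^2.$$

Summing this inequality around a minimizer $x^*$ of $F_J$ gives

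$$\frac1q\sum_{j\in J}\nu_j\big(g(u_j^{\mathsf T}x+v_j)-g(u_j^{\mathsf T}x^*+v_j)\big)^2\le2\big(F_J(x)+O_J\big).$$

Using this at $x$ and at $0$, we obtain

$$H_J(x)\le4\big(F_J(x)+2O_J\big).\tag{17}$$

*The error inside the window.* Recursion (3) is $x_i=x_{i-1}-\mu\nabla F_i(x_{i-1})$, and $\nabla F_i$ is 1-Lipschitz. So $F_i(x_i)\le F_i(x_{i-1})-\frac\mu2\|\nabla F_i(x_{i-1})\|^2$. Convexity then gives, for every $z$,

$$\|x_i-z\|^2\le\|x_{i-1}-z\|^2+2\mu\big(F_i(z)-F_i(x_i)\big).\tag{18}$$

The choice $z=0$ shows that $\sum_{i\le n}F_i(x_i)\le0$. Thus the nonnegative variables $Y_i:=F_i(x_i)+2O_i$ satisfy

$$\sum_{i\le n}\mathbb EY_i\le2n\eta.\tag{19}$$

*The error on new samples.* Relation (19) is of order $M/q$, but it concerns samples that the filter has already seen. To reach new samples, we show that the weights move little during a suitably short block.

Assume $\mu q\ge8/p$ and let $L:=\lfloor\sqrt{pq/(8\mu)}\rfloor$, so that $1\le L\le q$. For $t\ge q$, put $I_t=(t,t+L]$ and

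$$E_t:=\sum_{j\in I_t}\mathbb E(s_j^{\mathsf T}x_t)^2,\qquad V_t:=2\mu\sum_{i\in I_t}\big(F_i(x_t)+O_i\big).$$

The terms of $V_t$ are nonnegative. Hence (18) with $z=x_t$ gives $\|x_i-x_t\|^2\le V_t$ for all $i\in I_t$. Also,

$$F_i(x_t)=F_t(x_t)+F_{(t,i]}(x_t)-F_{(t-q,i-q]}(x_t)\le Y_t+F_{(t,i]}(x_t)+O_{(t-q,i-q]}.$$

The noise in $I_t$ is independent of $x_t$, so (15) gives $\mathbb EF_{(t,i]}(x_t)\le E_t/(2q)$. With (16) and $\mu L^2\le pq/8$, this yields

$$2L\,\mathbb EV_t\le\frac{pq}2(\mathbb EY_t+2\eta)+\frac p4E_t.\tag{20}$$

For fixed $a$, we have $|g(a+v_j)-g(v_j)|=|a|$ with probability at least $p/2$. Using independence again, followed by $I_t\subset J_{t+L}$ and (17), we get

$$\frac p2E_t\le q\,\mathbb EH_{I_t}(x_t)\le2q\,\mathbb EH_{I_t}(x_{t+L})+2L\,\mathbb EV_t\le8q\,\mathbb EY_{t+L}+2L\,\mathbb EV_t.\tag{21}$$

Insert (20) into (21) and move the term $pE_t/4$ to the left. This bounds $E_t$, and (20) then bounds $L\,\mathbb EV_t$. Consequently

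$$\sum_{j\in I_t}\mathbb E(s_j^{\mathsf T}x_{j-1})^2\le2E_t+2L\,\mathbb EV_t\le Cq\,(\mathbb EY_t+\mathbb EY_{t+L}+\eta).$$

Averaging over $t$ and using (19) gives $L\zeta\le CM$, that is, $\zeta\le CM\sqrt{\mu/q}$.

Theorem 2 also gives $\zeta\le\mu$. In the remaining case $\mu q<8/p$, we have $\mu\le CM\sqrt{\mu/q}$. This completes the upper bound.

*A matching input.* Let $M\ge2$ and $\varepsilon=0$, and set

$$K_1:=\lfloor1/\mu\rfloor,\qquad K_2:=\max\{K_1,\lfloor\sqrt{q/\mu}\rfloor\}.$$

Repeat the following sequence of coordinate vectors periodically:

1. each of the first $M-1$ vectors $K_1$ times (the *early samples*);
2. the last vector $q$ times;
3. each of the first $M-1$ vectors $K_2$ times in a row (the *bursts*);
4. the last vector $q$ times.

The coordinates of $x_i$ evolve separately. The idea is that the early samples put noise into a coordinate, and the burst is too short to remove it.

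Fix a period, one of the first $M-1$ coordinates, an early sample $j$ of that coordinate, and a time $n$ in its burst. Differentiating (3) gives

$$\partial_je_a(n)=-\frac\mu q\sum_{i=j}^{j+q-1}D_{ij}\prod_{k=i+1}^{n-1}(1-\lambda_k).\tag{22}$$

Here $\lambda_k$ is $\mu/q$ times the number of samples $l\in J_k$ of this coordinate with $D_{kl}=1$. Because of items 2 and 4, each window in the product meets at most one group of such samples, namely the early samples or the burst of the current period. Hence

$$\sum_{j<k<n}\lambda_k\le\mu K_1+\min\{\mu K_2,\ \mu K_2^2/q\}\le2.$$

Moreover, $\lambda_k\le1/\sqrt2$ for $j<k<n$. For $q\ge2$, this follows from $\lambda_k\le\mu K_2/q$. For $q=1$, either $\lambda_k\le\mu\le1/2$, or $K_1=K_2=1$ and these $\lambda_k$ vanish. Since $1-\lambda\ge e^{-2\lambda}$ on $[0,1/\sqrt2]$, every product in (22) is at least $e^{-4}$.

If $i-j\le q/2$, then (8) shows that $e_{ij}$ increases in $v_j$ with slope at least $1/2$. Given the other noise samples, $D_{ij}$ therefore vanishes only on an interval of length at most $4\rho$. So $\mathbb ED_{ij}\ge\mathbb P(|v_1|>2\rho)$, and (22) gives $|\mathbb E\partial_je_a(n)|\ge c\mu$.

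Gaussian integration by parts gives $\mathbb E[v_je_a(n)]=\mathbb E\partial_je_a(n)$. Bessel's inequality over the $K_1$ early samples now yields

$$\mathbb Ee_a^2(n)\ge cK_1\mu^2\ge c\mu/2.$$

Finally, the fraction of time occupied by bursts is

$$\frac{(M-1)K_2}{(M-1)(K_1+K_2)+2q}\ge\frac1{16}\min\Big\{1,\frac M{\sqrt{\mu q}}\Big\}.$$

Multiplying the last two bounds completes the proof of the main result.

**Theorem 3** *(Square-root law) Consider (1) and (2) with $\nu_j\le1$, equal weights and $0<\mu\le1$. There are constants $c,C>0$, depending only on $\rho/\sigma$, with the following properties. For all $M$ and $q$, every regressor sequence and every initial condition,*

$$\zeta\le C\sigma^2\min\{\mu,\ M\sqrt{\mu/q}\}.$$

*For each $M\ge2$, $q$ and $\mu$, there is a periodic regressor sequence in the unit-norm case for which*

$$\zeta\ge c\,\sigma^2\min\{\mu,\ M\sqrt{\mu/q}\}.$$

**Remark 3** With a uniformly random phase, the extremal sequence is stationary and has a positive-definite covariance matrix. It thus belongs to the data model of [6]. No bound of order $1/q$ holds uniformly over that model, even for $M=2$.

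### 3.4. Transient Performance

Let $\mu\le p/4$, and let $x_0$ be arbitrary. We compare $x_i$ with the sum of a deterministic trajectory $m_i$ and a linear noise response $y_i$. Starting from $m_0=x_0$ and $y_0=0$, and writing $a_{ij}:=u_j^{\mathsf T}m_{i-1}$, define

$$\begin{aligned}m_i&=m_{i-1}-\frac\mu q\sum_{j\in J_i}\sqrt{\nu_j}\,\bar g(a_{ij})\,s_j,\\y_i&=y_{i-1}-\frac\mu q\sum_{j\in J_i}\Big[\bar g'(a_{ij})\,s_j^{\mathsf T}y_{i-1}+\sqrt{\nu_j}\big(g(a_{ij}+v_j)-\bar g(a_{ij})\big)\Big]s_j.\end{aligned}\tag{23}$$

Clearly $\mathbb Ey_i=0$. The difference of two runs of $y$ obeys (5), with $\kappa_{ij}\ge p$ and $|\kappa_{ij}f_{ij}|\le|v_j-v_j'|$. So $y$ satisfies (8), and it satisfies (7) with $\Gamma/p$ in place of $\Gamma$. By (F1),

$$\|z^{\mathsf T}y_i\|_4\le C\sqrt\mu\,\|z\|.\tag{24}$$

The remainder $\Delta_i:=x_i-m_i-y_i$ satisfies $\Delta_i=\Delta_{i-1}-\frac\mu q\sum_{j\in J_i}W_{ij}s_j$, where

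$$W_{ij}:=\sqrt{\nu_j}\big(g(u_j^{\mathsf T}x_{i-1}+v_j)-g(a_{ij}+v_j)\big)-\bar g'(a_{ij})\,s_j^{\mathsf T}y_{i-1}.$$

Fix $i$ and $j$. Write $W=W_{ij}$, $b=s_j^{\mathsf T}\Delta_{i-1}$ and $\theta=z^{\mathsf T}\Delta_{i-1}$, where $z$ is deterministic and $\|z\|\le1$. All slopes lie in $[0,1]$, so $|W|\le|b|+|s_j^{\mathsf T}y_{i-1}|$ and $\|W\|_2\le\|b\|_2+C\sqrt\mu$.

Let primes denote the trajectories computed with $v_j$ set to zero. Define $W'$ from these trajectories, keeping the two explicit occurrences of $v_j$ in $W_{ij}$. By (8), each of $|W-W'|$, $|b-b'|$ and $|\theta-\theta'|$ is at most $2\mu|v_j|$.

The primed trajectories are independent of $v_j$. By (4) and Taylor's theorem, averaging $W'$ over $v_j$ gives $\kappa'b'+R'$, where

$$p\le\kappa'\le1,\qquad|R'|\le\sqrt{\nu_j}\,(u_j^{\mathsf T}y_{i-1}')^2.$$

Relations (8) and (24) give $\|R'\|_2\le C\mu\|u_j\|$. Now

$$\mathbb E\theta(W-\kappa'b)=\mathbb E(\theta-\theta')(W-\kappa'b)+\mathbb E\theta'\big[(W-W')-\kappa'(b-b')\big]+\mathbb E\theta'R'.$$

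The right side is at most $C\mu(\|b\|_2+\sqrt\mu)+C\mu(1+\|u_j\|)(\|\theta\|_2+\mu)$ in absolute value. With $\chi_j:=\mu^{3/2}+\mu^2\|u_j\|^2$, Young's inequality gives

$$|\mathbb E\theta(W-\kappa'b)|\le\frac p8\big(\mathbb E\theta^2+\mathbb Eb^2\big)+C\chi_j.\tag{25}$$

For $\theta=b$, this shows that $\mathbb EbW\ge\frac{3p}4\mathbb Eb^2-C\chi_j$. Since $\mu\le p/4$,

$$-2\mu\,\mathbb EbW+\mu^2\mathbb EW^2\le-p\mu\,\mathbb Eb^2+C\mu\chi_j.$$

Let $A_i:=q^{-1}\sum_{j\in J_i}s_js_j^{\mathsf T}$. Expanding $\|\Delta_i\|^2$ and summing, we find

$$\mathbb E\|\Delta_n\|^2+p\mu\sum_{i\le n}\mathbb E\|\Delta_{i-1}\|_{A_i}^2\le C\mu\sum_{j\le n}\chi_j.\tag{26}$$

To pass from the window to the newest sample, put $B_i:=\sum_{j\in J_i}\frac{q-1-(i-j)}q\,s_js_j^{\mathsf T}$. Then $B_i-B_{i-1}=s_is_i^{\mathsf T}-A_i$. For any vectors $w_i$ with $w_0=0$ and any symmetric $Q$, summation by parts gives

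$$\sum_{i\le n}\big[(s_i^{\mathsf T}w_{i-1})^2-\|w_{i-1}\|_{A_i}^2\big]=\|w_n\|_{B_n-Q}^2+\sum_{i\le n}\big[\|w_{i-1}\|_{B_i-Q}^2-\|w_i\|_{B_i-Q}^2\big].\tag{27}$$

Take $w=\Delta$ and $Q=0$. Let $\Lambda_n:=\max_{i\le n}q\|A_i\|$, which we may assume positive. Then $0\preceq B_i\preceq qA_i\preceq\Lambda_nI$. With $\theta_j:=s_j^{\mathsf T}B_i\Delta_{i-1}/\Lambda_n$, we have

$$\|\Delta_{i-1}\|_{B_i}^2-\|\Delta_i\|_{B_i}^2\le\frac{2\mu\Lambda_n}q\sum_{j\in J_i}\theta_jW_{ij},\qquad\frac1q\sum_{j\in J_i}\theta_j^2\le\|\Delta_{i-1}\|_{A_i}^2.$$

The second bound uses $B_iA_iB_i\preceq\Lambda_n^2B_i/q\preceq\Lambda_n^2A_i$. By (25) and (26), the right side of (27) therefore has mean at most $C\mu\Lambda_n\sum_{j\le n}\chi_j$. One more use of (26) gives the next theorem.

**Theorem 4** *(Transient performance) Consider (1) and (2) with $\nu_j\le1$, equal weights and $0<\mu\le p/4$. Let $\beta_n:=n^{-1}\sum_{j\le n}\|u_j\|^2$. For every regressor sequence, initial condition and $n$,*

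$$\frac1n\sum_{i\le n}\nu_i\,\mathbb E\big[e_a(i)-u_i^{\mathsf T}(m_{i-1}+y_{i-1})\big]^2\le C\sigma^2(1+\mu\Lambda_n)\big(\mu^{3/2}+\mu^2\beta_n\big).$$

**Remark 4** The resulting learning curve is $(u_i^{\mathsf T}m_{i-1})^2+\mathbb E(u_i^{\mathsf T}y_{i-1})^2$. Its second term reduces to scalar Gaussian integrals, because $y_i$ is a sum of independent vectors. Since $\Lambda_n\le q$, the bound is $O(\sigma^2\mu^{3/2})$ when $\mu q\le1$ and $\beta_n\le1$, uniformly in the input, the filter length and the initial condition.

### 3.5. Steady-State Performance

Keep $\mu\le p/4$, take $x_0=0$, and put $\tau:=p\mu$. Then $m_i=0$, and (23) becomes

$$y_i=(I-\tau A_i)y_{i-1}-\mu N_i,\qquad N_i:=\frac1q\sum_{j\in J_i}\sqrt{\nu_j}\,g(v_j)\,s_j.$$

Fix any symmetric matrix $0\preceq\mathcal P\preceq I$. We measure the distance of the windows from $\mathcal P$ by

$$\vartheta:=\mu\limsup_{n\to\infty}\frac1n\sum_{i\le n}\Big(q\|A_i-\mathcal P\|+\big\|B_i-\tfrac{q-1}2\mathcal P\big\|\Big).$$

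We also need the decreasing function

$$\phi(t):=\int_0^1\!\!\int_0^1e^{-t|a-b|}\,da\,db=\frac{2(t-1+e^{-t})}{t^2},\qquad\phi(0)=1.$$

It arises from convolving a uniform window with a geometric response, as in the window calculation of [24, App. B.5]. Below, a bar denotes the average over the indices $1,\dots,n$, and $o(1)$ refers to $n\to\infty$.

By (24) and $\operatorname{Tr}A_i\le1$, we have $\mathbb E\|A_iy_{i-1}\|^2\le C\mu$. Also $\mathbb E\|N_i\|^2\le\gamma$. Hence

$$\mathbb E\|y_i\|^2-\mathbb E\|y_{i-1}\|^2=-2\tau\mathbb E\|y_{i-1}\|_{A_i}^2-2\mu\mathbb Ey_{i-1}^{\mathsf T}N_i+\mu^2\mathbb E\|N_i\|^2+O(\mu^{5/2}).$$

The second term on the right is the correlation neglected in [6]. Let $\Phi_{il}:=(I-\tau A_{i-1})\cdots(I-\tau A_{l+1})$. For $j\in J_i$,

$$\mathbb E[g(v_j)y_{i-1}]=-\frac{\mu\gamma}q\sqrt{\nu_j}\sum_{l=j}^{i-1}\Phi_{il}s_j.$$

Average the energy relation over $i$, and collect the terms of each sample. Since $\mathbb E\|y_n\|^2$ is bounded, this gives

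$$\overline{\mathbb E\|y_{i-1}\|_{A_i}^2}=\frac{\mu\gamma}{2p}\,\overline{\nu_js_j^{\mathsf T}\Xi_js_j}+O(\mu^{3/2})+o(1),\tag{28}$$

where $\Xi_j:=q^{-2}\big(qI+2\sum_{j\le l<i<j+q}\Phi_{il}\big)$.

All factors of $\Phi_{il}$ have norm at most one. Replacing them by $I-\tau\mathcal P$ therefore changes $\Phi_{il}$ by at most $\tau\sum_{k=j}^{j+q-1}\|A_k-\mathcal P\|$. For $t\in[0,1]$ and integers $k\ge0$, we have $0\le e^{-kt}-(1-t)^k\le t$. Comparing the double sum with the integral defining $\phi$, on cells of side $1/q$, we obtain

$$\|\Xi_j-\phi(\tau q\mathcal P)\|\le3\tau+\tau\sum_{k=j}^{j+q-1}\|A_k-\mathcal P\|.\tag{29}$$

We next return from $y$ to $x$. By (12), (24), (26) and the Cauchy–Schwarz inequality,

$$\Big|\overline{\mathbb E\|x_{i-1}\|_{A_i}^2}-\overline{\mathbb E\|y_{i-1}\|_{A_i}^2}\Big|\le C\mu\big(\mu^{1/4}+\sqrt{\mu\beta_n}\big).\tag{30}$$

It remains to pass to the newest sample. Let $G_{ij}:=\sqrt{\nu_j}\,g(e_{ij})$. Then $|G_{ij}-\sqrt{\nu_j}\,g(v_j)|\le|s_j^{\mathsf T}x_{i-1}|$. Comparing with the run in which $v_j=0$, we get $|\mathbb Eg(v_j)z^{\mathsf T}x_{i-1}|\le\mu\|z\|$ from (8). With (12), these facts give

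$$\mathbb EG_{ij}^2\le C,\qquad|\mathbb EG_{ij}\,z^{\mathsf T}x_{i-1}|\le C\mu\|z\|.$$

Expanding (3) now shows that $|\mathbb E\|x_i\|_S^2-\mathbb E\|x_{i-1}\|_S^2|\le C\mu^2\|S\|$ for every symmetric $S$. Apply (27) with $w=x$ and $Q=\frac{q-1}2\mathcal P$. The boundary term has bounded mean, so

$$\Big|\overline{\mathbb E(s_i^{\mathsf T}x_{i-1})^2}-\overline{\mathbb E\|x_{i-1}\|_{A_i}^2}\Big|\le C\mu\vartheta+o(1).\tag{31}$$

Relations (28)–(31) prove (32) below.

Two choices of $\mathcal P$ give its special cases. For $\mathcal P=0$, we have $\vartheta\le2\mu q$. For stationary ergodic regressors, take $\mathcal P=\mathbb E[s_js_j^{\mathsf T}]$. For $i\ge q$,

$$B_i-\tfrac{q-1}2\mathcal P=\frac1q\sum_{k<q}\ \sum_{i-k<j\le i}\big(s_js_j^{\mathsf T}-\mathcal P\big).$$

The pointwise and mean ergodic theorems then show that $\vartheta/\mu$ is almost surely a deterministic function of $q$, which is $o(q)$ as $q\to\infty$. Hence $\vartheta\to0$ when $\mu\to0$ with $\mu q$ bounded.

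**Theorem 5** *(Steady-state performance) Consider (1) and (2) with $\nu_j\le1$, equal weights, $0<\mu\le p/4$ and $\beta:=\limsup_n\beta_n<\infty$. For every symmetric $0\preceq\mathcal P\preceq I$,*

$$\Big|\zeta-\frac{\mu\gamma}{2p}\limsup_{n\to\infty}\frac1n\sum_{j\le n}\nu_j\,s_j^{\mathsf T}\phi(p\mu q\mathcal P)\,s_j\Big|\le C\sigma^2\mu\big(\vartheta+\mu^{1/4}+\sqrt{\mu\beta}\big).\tag{32}$$

*In particular:*

*(a) In the unit-norm case, uniformly over all regressor sequences and all $M$,*

$$\zeta=\frac{\mu\gamma}{2p}\big(1+O(\mu q+\mu^{1/4})\big).$$

*(b) For a fixed stationary ergodic regressor process of finite power, let $\mathcal P=\mathbb E[\nu_ju_ju_j^{\mathsf T}]$ and $\mathcal S=\mathbb E[\nu_j^2u_ju_j^{\mathsf T}]$. If $\mu\to0$ and $p\mu q\to t\in[0,\infty)$, then almost surely*

$$\frac\zeta\mu\to\frac\gamma{2p}\operatorname{Tr}\big(\mathcal S\,\phi(t\mathcal P)\big).$$

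**Remark 5** In the unit-norm case with equal weights, [6, eq. (14)] predicts an EMSE asymptotic to $\mu\gamma/(2pq)$ as $\mu\to0$. Part (a) confirms this leading term for $q=1$, where it is the result of [10]. For fixed $q>1$, the prediction is too small by the factor $q$.

## 4. ILLUSTRATIVE EXAMPLES

We illustrate the theorems with three analytical examples.

First, let $M=1$, $u_j=1$, $\varepsilon=\rho=0$ and $q=2$, with equal weights. For $i\ge2$,

$$x_i=(1-\mu)x_{i-1}-\tfrac\mu2(v_i+v_{i-1}).$$

The stationary variance is exactly $\mu\sigma^2/2$ for every $\mu\in(0,2)$. This lies below the bound $\mu\sigma^2/(2-\mu)$ of Theorem 2 and equals the leading term in Theorem 5(a). The formula of [6] gives $\mu\sigma^2/(4-\mu)$.

Second, consider a tapped delay line fed by independent equiprobable values $\pm1/\sqrt M$, with $\varepsilon=0$. Then $\mathcal P=\mathcal S=I/M$. In the limit of Theorem 5(b), reuse multiplies the EMSE by $\phi(p\mu q/M)$. Since $\phi(2.56)\approx1/2$, a gain of 3 dB takes $q\approx2.56\,M/(p\mu)$. Reuse thus begins to pay at a window linear in $M$ for this input, whereas Theorem 3 requires a window quadratic in $M$ for the worst input.

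Third, consider wide hyperslabs in the unit-norm case, with equal weights and fixed $q$. As $\rho/\sigma\to\infty$, we have $\gamma/p\sim2\sigma^4/\rho^2$. Let $\mu\to0$ first and then $\rho\to\infty$. Theorem 5(a) gives $\zeta\sim\mu\sigma^4/\rho^2$, while the bound (14) is asymptotic to $2\mu\sigma^4/\rho^2$. In this regime, every input attains (14) to within an asymptotic factor of two.

## 5. CONCLUDING REMARKS

For white Gaussian noise independent of the regressors, equal weights, $\mu\le1$ and $M\ge2$, we have determined the worst-case normalized EMSE of the H-APSM in terms of the step-size, filter length and window length, up to factors depending on $\rho/\sigma$. The same energy relation gave a sharp comparison with NLMS, asymptotic unbiasedness under weak excitation, and small step-size formulas for the transient and the steady state.

The analysis does not cover data-dependent extrapolated step-sizes or regressors that depend on past noise. The extremal input of Theorem 3 has no shift structure, so the worst case among delay-line inputs remains open. It is also open whether unequal weights can beat the square-root law, and we do not claim that the remainder exponents in Theorems 4 and 5 are optimal.
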